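# The Range of Validity of the Moreau–Yosida Formula for Limiting Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Jourani states that, on an Asplund space, the limiting Fréchet subdifferential of a lower semicontinuous function with a quadratic minorant equals the sequential limit superior of the limiting Fréchet subdifferentials of its Moreau–Yosida approximations. We show that only one inclusion is true in general. On every infinite dimensional Banach space with separable dual, we construct a uniformly continuous function which has at most one Clarke subgradient at each point, while the limit superior is the whole dual space at each point. The equality holds for all the functions in question exactly in finite dimension. It holds for all Lipschitz functions exactly in the Asplund spaces whose dual ball has a weak-star diagonal property. As an application, the least density of an Asplund space carrying a Lipschitz counterexample is the bounding number $\mathfrak b$.

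**Mathematics Subject Classification (2020):** 49J52, 46B26, 03E17

**Key words:** limiting subdifferential, Moreau–Yosida approximation, Asplund space, diagonal sequences, bounding number

## 1. Introduction

In 1999, Jourani [8] extended to Banach spaces the theorems of Ioffe [6] and Benoist [1] on subgradients and normals under uniform approximation. He applied this extension to the Moreau–Yosida approximations
$$f_\lambda(u)=\inf_{v\in X}\Big\{f(v)+\frac1{2\lambda}\|v-u\|^2\Big\}.$$
Call $f:X\to\mathbb R\cup\{+\infty\}$ *admissible* if it is proper, lower semicontinuous and bounded below by $-c(1+\|\cdot\|^2)$ for some $c>0$. Write $\partial_F$ for the limiting Fréchet subdifferential and $\partial_G$ for Ioffe's $G$-subdifferential. Let $Mf(x)$ be the set of weak-star limits of sequences
$$x_n^*\in\partial_Ff_{\lambda_n}(u_n),\qquad \lambda_n\to0^+,\quad u_n\to x,\quad f_{\lambda_n}(u_n)\to f(x).$$

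**THEOREM 1.1** ([8, Theorem 5.4 and the first half of Theorem 5.5]). *Let $f$ be admissible on a Banach space $X$ and finite at $x$. Then*
$$\partial_Gf(x)\subset\limsup_{\lambda\to0^+,\ u\to x,\ f_\lambda(u)\to f(x)}\partial_Gf_\lambda(u).$$
*If $X$ is Asplund, then $\partial_Ff(x)\subset Mf(x)$.*

Theorem 5.5 of [8] asserts more, namely that in every Asplund space
$$\partial_Ff(x)=Mf(x).\tag{1.1}$$
Its proof replaces a sequence of limiting subgradients by a single weak-star convergent sequence of Fréchet $\varepsilon$-subgradients. This diagonal step is not valid in general.

We determine how far Theorem 1.1 can be improved towards equality. The main result is an example, available in $\ell_2$, for which at *every* point the left-hand sides in Theorem 1.1 have at most one element and the right-hand sides are all of $X^*$. The function has no Clarke stationary point, yet limiting stationary points of its approximations accumulate everywhere. It can be taken as close to Lipschitz as one wishes. We also characterize the spaces in which (1.1) holds for all admissible functions, and those in which it holds for all Lipschitz functions. The last section converts the second characterization into an exact bound on the density of the space.

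The closest earlier examples concern closedness. Borwein and Fitzpatrick [2] showed that sequential limiting subdifferentials of Lipschitz functions need not be weak-star closed. Borwein, Fitzpatrick and Girgensohn [3] gave a sequential normal cone in Hilbert space which is not norm closed. We use the mechanism familiar from the latter kind of example, von Neumann's double sequence with convergent rows of growing norm. These examples concern a single point and do not involve $f_\lambda$. In our main example every $\partial_Ff(x)$ is closed, and the additional subgradients come from the regularization. Subdifferentials of $f_\lambda$ have been studied further in [9, 13]. We know of no earlier counterexample to (1.1).

## 2. Notations and Preliminaries

Let $X$ be a real Banach space with closed unit ball $B_X$. The approximations $f_\lambda$ are always formed with the given norm. For a subspace $E$, the norm of the restriction of $x^*\in X^*$ to $E$ is $\|x^*\|_E$. The product $X\times\mathbb R$ carries the sum norm.

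For $f(x)<\infty$ and $\varepsilon\ge0$, put
$$\partial_\varepsilon f(x)=\Big\{x^*:\ \liminf_{h\to0}\frac{f(x+h)-f(x)-x^*(h)}{\|h\|}\ge-\varepsilon\Big\}.$$
A sequence $(x_n^*)$ is a *subgradient sequence for $f$ at $x$* if $x_n^*\in\partial_{\varepsilon_n}f(x_n)$ for some $\varepsilon_n\to0$ and $x_n\to x$ with $f(x_n)\to f(x)$. The weak-star limits of such sequences form $\partial_Ff(x)$.

For a closed set $C$, let $\partial_Ad(x,C)$ be Ioffe's approximate subdifferential of the distance function, a subset of the dual unit ball. The cone $N_G(C,x)$ is the weak-star closure of $\mathbb R_+\partial_Ad(x,C)$, and $N_C(C,x)$ is Clarke's normal cone. The subdifferentials $\partial_Gf(x)$ and $\partial_Cf(x)$ consist of the $x^*$ for which $(x^*,-1)$ lies in the corresponding cone to $\operatorname{epi}f$ at $(x,f(x))$.

We use Ekeland's principle, the Bishop–Phelps and Josefson–Nissenzweig theorems, and the following results. Part (iii) is independent of the diagonal step mentioned above.

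**THEOREM 2.1.**

(i) [7, 11] *$N_C$ is the weak-star closed convex hull of $N_G$. For lower semicontinuous $f$ on an Asplund space, $\partial_Ff\subset\partial_Gf\subset\partial_Cf$.*

(ii) [10, Theorem 2.33] *If $X$ is Asplund, $f$ is continuous, $x^*\in\partial_\varepsilon f(x)$ and $\delta>0$, then there are $y\in x+\delta B_X$ and $y^*\in\partial_0f(y)$ with $\|y^*-x^*\|\le\varepsilon+\delta$.*

(iii) [8, Theorem 3.3] *Let closed sets $C_n$ converge to a closed set $C$ in Hausdorff distance, and let $x$ be a boundary point of $C$. Each element of $\partial_Ad(x,C)$ is the weak-star limit of a net $x_i^*\in5\partial_Ad(x_i,C_{n_i})$ with $n_i\to\infty$ and $C_{n_i}\ni x_i\to x$.*

(iv) [4, Chapters I and II] *A space with separable dual has an equivalent norm of class $C^1$ off the origin. A space which is not Asplund has an equivalent norm $\rho$ such that, for some $c_0>0$ and all $x$,*
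$$\limsup_{h\to0}\frac{\rho(x+h)+\rho(x-h)-2\rho(x)}{\|h\|}\ge c_0.$$

If $f\ge-c(1+\|\cdot\|^2)$ is admissible and $\lambda\le1/(8c)$, then $f_\lambda$ is locally Lipschitz and
$$f(v)+\frac{\|v-u\|^2}{2\lambda}\ge\frac{\|v-u\|^2}{4\lambda}-c(1+2\|u\|^2).\tag{2.1}$$
For general admissible functions we consider only such $\lambda$. The operation $f\mapsto f_\lambda$ is monotone and commutes with infima. For every norm and every $y^*\in X^*$,
$$(y^*)_\lambda=y^*-\tfrac\lambda2\|y^*\|^2.\tag{2.2}$$

**LEMMA 2.2.** *Let $y_k^*\to p^*$ weak-star, with $\inf_k\|y_k^*-p^*\|>0$, and put $s=\inf_ky_k^*$. For infinitely many $k$, we have $s=y_k^*$ on a nonempty open cone. In particular $p^*\in\partial_Fs(0)$.*

*Proof.* We may assume $p^*=0$. The sequence is bounded, so $s$ is Lipschitz, and on $U=\{s<0\}$ it is locally the minimum of finitely many $y_k^*$. Let $U_k$ be the interior of the closed cone $\{s=y_k^*\}$. Then $U\cap\bigcup_kU_k$ is dense in $U$.

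Suppose $U_k=\emptyset$ for $k>m$. Then $s=\min_{k\le m}y_k^*$ on $U$, so $U$ does not meet $Z=\bigcap_{k\le m}\ker y_k^*$. Every $y_k^*$ is therefore nonnegative on $Z$, and so vanishes there. Thus the sequence lies in a finite dimensional space and is norm null, a contradiction. □

**LEMMA 2.3.** *Let $f=\inf_i\varphi_i$ near $x$, all these functions being finite. Suppose that $\varphi_i(x+h)-\varphi_i(x)\le\max_{y^*\in C_i}y^*(h)$ for all $h$, where $C_i$ is convex and weak-star compact. Then $d(x^*,\bigcup_iC_i)\le\varepsilon$ for every $x^*\in\partial_\varepsilon f(x)$.*

*Proof.* Given $\delta>0$, take a small $r>0$ with $f(x+h)\ge f(x)+x^*(h)-(\varepsilon+\delta)r$ for $\|h\|=r$. Choose $i$ with $\varphi_i(x)\le f(x)+\delta r$. Then
$$x^*(h)\le\max_{y^*\in C_i}y^*(h)+(\varepsilon+2\delta)\|h\|$$
for $\|h\|=r$, hence for all $h$. By separation, $x^*\in C_i+(\varepsilon+2\delta)B_{X^*}$. □

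The next lemma isolates the valid part of the argument for [8, Theorem 5.5]. Its idea is Jourani's.

**LEMMA 2.4.** *Let $f$ be admissible and finite at $x$, and let $\varepsilon>0$.*

(a) *If $x^*\in\partial_\varepsilon f(x)$, then for small $\lambda$ there is $u_\lambda$ with $x^*\in\partial_{3\varepsilon}f_\lambda(u_\lambda)$, where $u_\lambda\to x$ and $f_\lambda(u_\lambda)\to f(x)$ as $\lambda\to0^+$.*

(b) *If $x^*\in\partial_\varepsilon f_\lambda(u)$, then there is $v$ with $x^*\in\partial_{3\varepsilon}f(v)$ and $f(v)+\|v-u\|^2/(2\lambda)\le f_\lambda(u)+\varepsilon$.*

(c) *If $x_n^*\in\partial_{\varepsilon_n}f_{\lambda_n}(u_n)$, where $\varepsilon_n,\lambda_n\to0^+$, $u_n\to x$ and $f_{\lambda_n}(u_n)\to f(x)$, then $(x_n^*)$ is a subgradient sequence for $f$ at $x$.*

*Proof.* (a) The function $m(v)=f(x)+x^*(v-x)-2\varepsilon\|v-x\|$ is Lipschitz, with constant $K$ say, and $f\ge m$ on a ball $x+2rB_X$. Using (2.1) for $v$ outside this ball, we get $f_\lambda\ge m-\lambda K^2/2$ on $x+rB_X$ for small $\lambda$. Also $f_\lambda(x)\le m(x)$. Ekeland's principle gives a minimizer $u_\lambda$ of $f_\lambda-m+\varepsilon\|\cdot-u_\lambda\|$ on $x+rB_X$ with
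$$\|u_\lambda-x\|\le\lambda K^2/(2\varepsilon),\qquad-\lambda K^2/2\le(f_\lambda-m)(u_\lambda)\le0.$$
For small $\lambda$ this point is interior, and (a) follows.

(b) Take $r>0$ with $f_\lambda(u+h)\ge f_\lambda(u)+x^*(h)-2\varepsilon\|h\|$ on $rB_X$. For $0<\gamma<\varepsilon r$, choose $w$ with $f(w)+\|w-u\|^2/(2\lambda)\le f_\lambda(u)+\gamma$. Since $f_\lambda(u+h)\le f(w+h)+\|w-u\|^2/(2\lambda)$, the function
$$\Psi(h)=f(w+h)-x^*(h)+2\varepsilon\|h\|$$
is at least $\Psi(0)-\gamma$ on $rB_X$. Ekeland's principle gives $v=w+h_0$ with $\|h_0\|\le\gamma/\varepsilon$, $\Psi(h_0)\le\Psi(0)$ and $x^*\in\partial_{3\varepsilon}f(v)$. In particular $f(v)\le f(w)+\|x^*\|\gamma/\varepsilon$. By (2.1), $w$ stays bounded as $\gamma\to0$, so a small $\gamma$ gives the required inequality.

(c) Take $v_n$ from (b). By (2.1), $v_n-u_n\to0$. Moreover $\limsup f(v_n)\le f(x)$, and lower semicontinuity gives $f(v_n)\to f(x)$. □

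Thus (1.1) becomes true in every Banach space if $\partial_Ff_{\lambda_n}$ is replaced by $\partial_{\varepsilon_n}f_{\lambda_n}$, with $\varepsilon_n\to0^+$. In Asplund spaces one may use $\partial_0f_{\lambda_n}$. Our examples do not affect these versions.

## 3. The Range of Validity of the Formula

We first state the main example.

**THEOREM 3.1.** *Let $X$ be infinite dimensional with separable dual, and let $\ell\in X^*$ have norm one. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0^+$. There is a bounded uniformly continuous function $\psi$, with $|\psi(x)-\psi(y)|\le\omega(\|x-y\|)$ for $x\ne y$, such that $f=\ell+\psi$ has the following properties at every $x\in X$.*

(i) *Each of $\partial_Ff(x)$, $\partial_Gf(x)$, $\partial_Cf(x)$ is empty or consists of one functional, of norm at least $1/2$.*

(ii) *$Mf(x)=X^*$.*

(iii) *There are $\lambda_j\to0^+$ and $u_j\to x$ with $0\in\partial_Ff_{\lambda_j}(u_j)$.*

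The positive result requires a condition on the space and a condition on the function.

**(D)** If $(e_{n,k}^*)$ is bounded in $X^*$ and each row $(e_{n,k}^*)_k$ is weak-star null, then there are $n_j\to\infty$ and $k_j$ such that $(e_{n_j,k_j}^*)_j$ is weak-star null.

**(N)** No subgradient sequence for $f$ at $x$ satisfies both $\|x_n^*\|\to\infty$ and $x_n^*/\|x_n^*\|\to0$ weak-star.

Property (D) is a bounded form of the diagonal property $\alpha_4$ of general topology [14, 15]. It is invariant under renorming. Condition (N) is a form of sequential normal epi-compactness [10]. It holds if $f$ is Lipschitz near $x$ or if $\dim X<\infty$.

**THEOREM 3.2.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ is Asplund and has (D).*

(ii) *Equality (1.1) holds whenever $f$ is admissible, finite at $x$, and satisfies (N) at $x$.*

(iii) *Equality (1.1) holds at every point for every concave Lipschitz function.*

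*Moreover, $\partial_Ff(x)\subset Mf(x)$ for all admissible $f$ and all $x$ with $f(x)<\infty$ if and only if $X$ is Asplund.*

**THEOREM 3.3.** *If $\dim X<\infty$, then (1.1) holds for every admissible function wherever it is finite. If $\dim X=\infty$, then it fails at some point for some bounded uniformly continuous function.*

Separable spaces have (D), since their dual balls are weak-star metrizable. So one cannot take $\omega(t)=Kt$ in Theorem 3.1.

*Proof of Theorem 3.2.* If $X$ is Asplund, Lemma 2.4(a) and Theorem 2.1(ii) give $\partial_Ff(x)\subset Mf(x)$.

*(i) implies (ii).* Let $x_n^*\in\partial_Ff_{\lambda_n}(u_n)$ define an element $x^*$ of $Mf(x)$. Choose $x_{n,k}^*\in\partial_{1/n}f_{\lambda_n}(u_{n,k})$ converging weak-star to $x_n^*$ as $k\to\infty$, with
$$\|u_{n,k}-u_n\|+|f_{\lambda_n}(u_{n,k})-f_{\lambda_n}(u_n)|\le1/n.$$
Each row is bounded. After thinning the rows, we have $\mu_n-1\le\|x_{n,k}^*\|\le\mu_n$ for some $\mu_n\ge1$. We may assume that $(\mu_n)$ is bounded or tends to infinity.

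Apply (D) to $(x_{n,k}^*-x_n^*)/\mu_n$. By Lemma 2.4(c), the resulting sequence $(x_{n_j,k_j}^*)$ is a subgradient sequence for $f$ at $x$. If $\mu_n\to\infty$, it contradicts (N). Hence $(\mu_n)$ is bounded, $x_{n_j,k_j}^*\to x^*$ weak-star, and $x^*\in\partial_Ff(x)$.

*(ii) implies (iii).* Lipschitz functions are admissible and satisfy (N).

*(iii) implies that $X$ is Asplund.* Otherwise take $\rho$ from Theorem 2.1(iv), and put
$$\theta(t)=\int_0^t\min\{1,\sqrt r\}\,dr,\qquad f=-\theta\circ\rho.$$
This function is concave and Lipschitz, and $0\in\partial_0f(0)$. We have $f_\lambda<0$ everywhere: use $f_\lambda\le f$ off the origin, and $\theta(t)=\frac23t^{3/2}$ for small $t$ at the origin. By convexity of $\theta$,
$$f(v+h)+f(v-h)-2f(v)\le-\theta'(\rho(v))\,[\rho(v+h)+\rho(v-h)-2\rho(v)].$$
Thus $\partial_\varepsilon f(v)\ne\emptyset$ implies $c_0\theta'(\rho(v))\le2\varepsilon$.

Suppose $\partial_Ff_\lambda(u)\ne\emptyset$. Lemma 2.4(b) gives $u_k\to u$, $\varepsilon_k\to0$ and $v_k$ with
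$$\partial_{3\varepsilon_k}f(v_k)\ne\emptyset,\qquad f(v_k)+\|v_k-u_k\|^2/(2\lambda)\le f_\lambda(u_k)+\varepsilon_k.$$
Then $v_k\to0$, so $f_\lambda(u)\ge0$, which is false. Hence $Mf(0)=\emptyset$ although $0\in\partial_Ff(0)$. This also completes the proof of the last assertion of the theorem.

*(iii) implies (D).* Let $(e_{n,k}^*)$ violate (D). Take $z,z^*$ of norm one with $z^*(z)=1$. Deleting initial terms in each row, we arrange $|e_{n,k}^*(z)|\le1/n$. Subtracting $e_{n,k}^*(z)z^*$ then preserves the violation, so we may assume $e_{n,k}^*(z)=0$. There is no norm null diagonal, so after deleting finitely many rows the norms are bounded away from zero.

Number the rows by $n\ge2$. We shift them, as in [14], and normalize:
$$y_{n,k}^*=z^*/n+t_{n,k}e_{n,k}^*,\qquad t_{n,k}>0,\quad\|y_{n,k}^*\|=1.$$
The $t_{n,k}$ are bounded and bounded away from zero. No sequence $(y_{n_j,k_j}^*)$ is weak-star null. Indeed, evaluation at $z$ would give $n_j\to\infty$, and then $(e_{n_j,k_j}^*)$ would be weak-star null.

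Consider the concave Lipschitz function
$$f(x)=\inf_{n,k}\Big\{y_{n,k}^*(x)+\frac1{2n^2}\Big\}.$$
By Lemma 2.3, $0\notin\partial_Ff(0)$. At $u_n=-z/n$, all terms in row $m$ equal
$$\tfrac12\Big(\frac1m-\frac1n\Big)^2-\frac1{2n^2}.$$
So only row $n$ matters near $u_n$, and there $f(u_n+h)=f(u_n)+\inf_ky_{n,k}^*(h)$. Lemma 2.2 gives $z^*/n\in\partial_Ff(u_n)$. Since $f_\lambda=f-\lambda/2$ by (2.2), we obtain $0\in Mf(0)$. □

*Remark.* The set $\{y_{n,k}^*\}$ has $0$ in its weak-star closure but contains no weak-star null sequence. Hence every space with weak-star angelic dual ball has (D). In particular, (1.1) is true for Lipschitz functions on reflexive spaces.

*Proof of Theorem 3.3.* The first statement follows from Theorem 3.2. Let $\dim X=\infty$. Take unit vectors $z\in X$ and $p^*\in X^*$, and a weak-star null sequence $(e_k^*)$ of norm one. For $k\ge n\ge2$, choose $t_{n,k}\in[n-1,n+1]$ such that $y_{n,k}^*=p^*+t_{n,k}e_k^*$ has norm $n$. Put $u_n=2^{-n}z$ and
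$$\varphi_{n,k}(x)=\max\Big\{y_{n,k}^*(x-u_n),\ \frac{\|x-u_n\|}n-8^{-n}\Big\},\qquad\varphi_n=\min\{0,\inf_{k\ge n}\varphi_{n,k}\}.$$
Each $\varphi_n$ is Lipschitz, takes values in $[-8^{-n},0]$, and vanishes outside $u_n+n8^{-n}B_X$. These balls are disjoint and omit the origin. Thus $f=\sum_n\varphi_n=\inf_n\varphi_n$ is bounded and uniformly continuous, and $f(0)=0$.

For $h$ near $0$ we have $f(u_n+h)=\min\{0,\inf_ky_{n,k}^*(h)\}$. By (2.1) and (2.2), for each sufficiently small $\lambda$,
$$f_\lambda(u_n+h)=\inf_ky_{n,k}^*(h)-\lambda n^2/2$$
for $h$ near $0$. Lemma 2.2 gives $p^*\in\partial_Ff_\lambda(u_n)$. Taking small $\lambda_n\le n^{-3}$, we get $p^*\in Mf(0)$.

Now let $(x_j^*)$ be a weak-star convergent subgradient sequence for $f$ at $0$. Any finite number of the $\varphi_n$ can be omitted near the origin. Lemma 2.3, with $C_{n,k}=\operatorname{co}(\{y_{n,k}^*\}\cup n^{-1}B_{X^*})$, therefore gives
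$$\|x_j^*-\alpha_jy_{n_j,k_j}^*\|\to0,\qquad\alpha_j\in[0,1],\quad k_j\ge n_j\to\infty.$$
Since $(x_j^*)$ is bounded, so is $(\alpha_jn_j)$. Hence $\alpha_j\to0$ and $x_j^*\to0$ weak-star. Consequently $p^*\notin\partial_Ff(0)$. □

## 4. Proof of Theorem 3.1

We add small smooth perturbations to $\ell$ on a dense family of balls. Each creates a prescribed limiting subgradient of one approximation $f_\lambda$. Its derivative is relatively small on a given finite dimensional subspace, and this keeps the subdifferential of the sum small.

Say that a Lipschitz function $H$ is *pinned to $p^*$ at $(u,\lambda)$ on $V$* if $V$ is closed and nowhere dense, and there are $v_k\in V$, $w_k\to u$ and $y_k^*\to p^*$ weak-star such that
$$y_k^*\in\partial_0H_\lambda(w_k),\qquad H_\lambda(w_k)=H(v_k)+\|v_k-w_k\|^2/(2\lambda).$$
In this situation, for continuous $f$,
$$f\ge H\ \text{ on }X\quad\text{and}\quad f=H\ \text{ on }V\quad\Longrightarrow\quad p^*\in\partial_Ff_\lambda(u).\tag{4.1}$$
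Indeed $f_\lambda$ is continuous and $f_\lambda\ge H_\lambda$, with equality at each $w_k$. So $y_k^*\in\partial_0f_\lambda(w_k)$.

By Theorem 2.1(iv), fix a Lipschitz $C^1$ function $\chi:X\to[0,1]$ which equals $1$ near $0$ and vanishes for $\|x\|\ge1$.

**LEMMA 4.1.** *Let $a^*,p^*\in X^*$, let $E\subset X$ be a finite dimensional subspace, and let $0<\eta<1$. There is a Lipschitz $C^1$ function $g$ with bounded support such that:*

(a) *$\|g'(x)\|_E\le\eta(1+\|g'(x)\|)$ for all $x$;*

(b) *if $F$ is Lipschitz on $X$ and $F'=a^*$ near $u$, then for all small $\lambda>0$ the function $H=F+\lambda g((\cdot-u)/\lambda)$ is pinned to $p^*$ at $(u,\lambda)$ on some set.*

*Proof.* Put $c=1+\|a^*\|+\|p^*\|$ and $R=200c/\eta$.

*Step 1: the points.* The sphere of radius $R$ is weak-star dense in the metrizable ball $RB_{X^*}$. Together with the Bishop–Phelps theorem, this gives $y_k^*\to p^*$ weak-star and unit vectors $h_k$ with $y_k^*(h_k)=\|y_k^*\|=R$. After dropping finitely many terms, $\|y_k^*-a^*\|_E\le c$. By the Hahn–Banach theorem,
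$$y_k^*-a^*=q_k^*+e_k^*,\qquad\|q_k^*\|\le c,\quad e_k^*\in E^\perp.$$
Then $\|e_k^*\|\le R+2c$ and $e_k^*(h_k)\ge R-2c$, while $\limsup_ke_k^*(h_l)<2c$ for each fixed $l$. Passing to a subsequence, we have $e_k^*(h_l)\le2c$ for $l<k$. Therefore
$$d(h_k-h_l,E)\ge\frac{R-4c}{R+2c}\ge\frac12\qquad(k\ne l).$$
By Lemma 2.2, after passing to a further subsequence there are $w_k\to0$, with $\|w_k\|<1$, such that $s=\inf_ly_l^*$ equals $y_k^*$ near $w_k$. Set $v_k=w_k-Rh_k$. Then $\|v_k\|\le R+1$ and
$$d(v_k-v_l,E)\ge R/2-2\ge98c\qquad(k\ne l).\tag{4.2}$$

*Step 2: the function.* The space $X/E$ has separable dual. So there is a Lipschitz $C^1$ function $\beta:X\to[0,1]$, invariant under translations by $E$, with $\beta(0)=1$ and $\beta(x)=0$ for $d(x,E)\ge1$. Choose $\sigma\in C^1(\mathbb R)$ with $|\sigma'|\le1$, $|\sigma|\le10cR$, and $\sigma(t)=t$ for $|t|\le5cR$. Put
$$z_k=\frac{h_k}{e_k^*(h_k)},\qquad T_k(x)=x+\sigma(q_k^*(x))z_k,\qquad G_k(y)=\beta(y-T_k(v_k))\,e_k^*(y).$$
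We have $\|z_k\|\le2/R$, $\|T_k(x)-x\|\le20c$, and
$$e_k^*(T_k(x))=(y_k^*-a^*)(x)\qquad(\|x\|\le5R).\tag{4.3}$$
Where $d(y-T_k(v_k),E)\le1$, it follows that
$$|e_k^*(y)|\le(R+c)(R+1)+R+2c\le2R^2.$$
Thus $|G_k|\le2R^2$, and the derivatives $G_k'$ are uniformly bounded and take values in $E^\perp$.

The function $G_k\circ T_k$ is supported in the tube $\{x:d(x-v_k,E)\le41c\}$. By (4.2), these tubes are at mutual distance at least $16c$. Hence
$$g(x)=\chi(x/J)\sum_kG_k(T_k(x))$$
is Lipschitz and $C^1$, has bounded support, and satisfies $|g|\le2R^2$. We take $J$ so large that $\chi(\cdot/J)=1$ on $5RB_X$ and $2R^2\operatorname{Lip}(\chi)/J\le\eta/2$.

*Step 3: proof of (a).* Outside the tubes $g'=0$. In the $k$th tube $g'(x)=\gamma^*+\theta^*$, where
$$\gamma^*=\chi(x/J)G_k'(T_k(x))\in E^\perp,$$
$$\theta^*=\sigma'(q_k^*(x))\,\gamma^*(z_k)\,q_k^*+J^{-1}G_k(T_k(x))\,\chi'(x/J).$$
Consequently
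$$\|\theta^*\|\le\frac{2c}R\|\gamma^*\|+\frac\eta2\le\frac\eta2\big(1+\|g'(x)\|+\|\theta^*\|\big).$$
Since $\eta<1$ and $\|g'(x)\|_E\le\|\theta^*\|$, this proves (a).

*Step 4: proof of (b).* Put $\Phi(x)=(H(u+\lambda x)-F(u))/\lambda$. Its approximation $\Phi_1$ of index $1$ satisfies
$$H_\lambda(u+\lambda w)=F(u)+\lambda\Phi_1(w).\tag{4.4}$$
Let $\|w\|\le1$ and $Q(x)=\Phi(x)+\frac12\|x-w\|^2$. Since $\Phi\ge-\operatorname{Lip}(F)\|\cdot\|-2R^2$, there is $L\ge5R$, independent of $\lambda$ and $w$, such that $Q(x)\ge0$ for $\|x\|\ge L$. Take $\lambda$ so small that $\Phi=a^*+g$ on $LB_X$. For $5R\le t=\|x\|\le L$,
$$Q(x)\ge-ct-2R^2+\tfrac12(t-1)^2\ge0.$$
For $\|x\|\le5R$, formula (4.3) shows that $\Phi(x)$ is a convex combination of $a^*(x)$ and one of the $y_k^*(x)$. By (2.2),
$$Q(x)\ge\min\{-c-c^2/2,\ s(w)-R^2/2\}.$$
As $s(w)-R^2/2\le R-R^2/2\le-c-c^2/2$, the three cases give
$$\Phi_1\ge s-R^2/2\quad\text{on }B_X.$$

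On the other hand $\Phi(v_k)=y_k^*(v_k)$, so
$$\Phi(v_k)+\tfrac12\|v_k-w_k\|^2=y_k^*(w_k)-R^2/2=s(w_k)-R^2/2.$$
Thus $\Phi_1(w_k)$ has this value and is attained at $v_k$. Since $s=y_k^*$ near $w_k$, we get $y_k^*\in\partial_0\Phi_1(w_k)$. By (4.4), $H$ is pinned on $V=\{u+\lambda v_k:k\ge1\}$, which is closed and nowhere dense by (4.2). □

*Construction of $f$.* We may assume $\omega\le1$. Let $(d_n)$ be dense in $X$, and let $P\ni0$ be countable and norm dense in $X^*$. Enumerate as $(O_n,p_n^*)_{n\ge1}$, each infinitely often, the pairs formed by a nonempty member of a countable base of $X$ and an element of $P$. Put $\eta_n=2^{-n-3}$, $S_0=\ell$ and $E_0=\{0\}$.

We construct Lipschitz $C^1$ functions $S_n=S_{n-1}+\psi_n$, finite dimensional subspaces $E_n\supset E_{n-1}\cup\{d_n\}$, closed balls $B_n$ with centres $u_n\in O_n$, numbers $0<\lambda_n\le1/n$ and sets $V_n$ such that:

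1. $\psi_n\ge0$, $\psi_n=0$ off $B_n$, and $B_n\cap V_m=\emptyset$ for $m<n$;
2. $|\psi_n(x)-\psi_n(y)|\le2^{-n}\omega(\|x-y\|)$ for $x\ne y$;
3. $\|S_{n-1}'(x)\|_{E_n}\ge\|S_{n-1}'(x)\|-\eta_n$ on $B_n$;
4. $\|\psi_n'(x)\|_{E_n}\le\eta_n(1+\|\psi_n'(x)\|)$ on $X$;
5. $S_n$ is pinned to $p_n^*$ at $(u_n,\lambda_n)$ on $V_n$.

At step $n$, choose $u_n\in O_n$ outside the closed nowhere dense set $\bigcup_{m<n}V_m$, and put $a^*=S_{n-1}'(u_n)$. Choose $E_n\supset E_{n-1}\cup\{d_n\}$ with $\|a^*\|_{E_n}\ge\|a^*\|-\eta_n/3$. Let $g$ be given by Lemma 4.1 for $a^*$, $p_n^*$, $E_n$ and $\eta_n/3$.

Fix $\delta>0$ with $(1+3\operatorname{Lip}(\chi))\delta\le\eta_n/3$. Choose $r>0$ so small that $B_n=u_n+rB_X$ avoids the earlier $V_m$, that $\|S_{n-1}'-a^*\|\le\delta$ on $B_n$, and that
$$\min\{(1+\operatorname{Lip}(g))t,\ 4\delta r\}\le2^{-n}\omega(t)\qquad(t>0).\tag{4.5}$$
The assumptions on $\omega$ make (4.5) possible. Property 3 now holds. Define
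$$\pi(x)=\chi\Big(\frac{x-u_n}r\Big)\big[S_{n-1}(u_n)+a^*(x-u_n)-S_{n-1}(x)+2\delta r\big].$$
On $B_n$ the bracket lies in $[\delta r,3\delta r]$. Hence $0\le\pi\le3\delta r$ and $\|\pi'\|\le\eta_n/3$ on $X$. On a neighbourhood $W\subset B_n$ of $u_n$, we have $\pi\ge\delta r$ and $(S_{n-1}+\pi)'=a^*$. Put
$$\psi_n=\pi+\lambda_ng((\cdot-u_n)/\lambda_n).$$
Here $\lambda_n\le1/n$ is so small that Lemma 4.1(b) applies to $F=S_{n-1}+\pi$, and that the last term is supported in $W$ and bounded in absolute value by $\delta r$. This gives properties 1 and 5. Property 2 follows from (4.5), because $0\le\psi_n\le4\delta r$. Property 4 follows from
$$\|\psi_n'\|_{E_n}\le\frac{\eta_n}3+\frac{\eta_n}3\Big(1+\|\psi_n'\|+\frac{\eta_n}3\Big).$$

By properties 1 and 2, $0\le\psi_n\le2^{-n}$. So $\psi=\sum_n\psi_n$ is bounded and uniformly continuous, with the required modulus, and $S_n\to f=\ell+\psi$ uniformly.

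*Proof of (ii) and (iii).* By property 1, $f\ge S_n$ with equality on $V_n$. Hence (4.1) gives $p_n^*\in\partial_Ff_{\lambda_n}(u_n)$. Also $f_\lambda\to f$ uniformly, because for every $m$
$$\|f_\lambda-f\|_\infty\le2\|f-S_m\|_\infty+\lambda\operatorname{Lip}(S_m)^2/2.$$
Given $x$ and $x^*$, the enumeration provides $n_j\to\infty$ with $u_{n_j}\to x$ and $\|p_{n_j}^*-x^*\|\to0$. This proves (ii). For $x^*=0$ we can take $p_{n_j}^*=0$, which proves (iii).

*Proof of (i).* Fix $y\in X$ and put $b_n=1+\|S_n'(y)\|$. Property 4 gives
$$\|S_n'(y)-S_{n-1}'(y)\|_{E_n}\le\eta_n(b_n+b_{n-1}-1).\tag{4.6}$$
If $y\in B_n$, this and property 3 yield $b_n\ge b_{n-1}-\eta_n(b_n+b_{n-1})$. If $y\notin B_n$, then $b_n=b_{n-1}$. In both cases $b_n\ge(1-2\eta_n)b_{n-1}$. Since $\sum_n\eta_n=1/8$, we get $b_N\ge\frac34b_n$ whenever $N\ge n$. As $b_0=2$,
$$\|S_N'(y)\|\ge1/2.\tag{4.7}$$
Summing (4.6) over $m<n\le N$, and using $b_n+b_{n-1}\le\frac83b_N$, we also obtain
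$$\|S_N'(y)-S_m'(y)\|_{E_{m+1}}\le2^{-m}(1+\|S_N'(y)\|).\tag{4.8}$$

Now let $(x^*,-\tau)\in\partial_Ad((x,f(x)),\operatorname{epi}f)$. Apply Theorem 2.1(iii) to the sets $\operatorname{epi}S_N$. Since $S_N$ is $C^1$, its epigraph has only the Clarke normals $t(S_N'(y),-1)$, $t\ge0$, at points above $y$. So $(x^*,-\tau)$ is the weak-star limit of a net
$$\tau_i(S_{N_i}'(y_i),-1),\qquad\tau_i\ge0,\quad N_i\to\infty,\quad y_i\to x,$$
whose norms are at most $5$. Multiply (4.8) by $\tau_i$ and pass to the limit with $m$ fixed. This gives
$$\|x^*-\tau S_m'(x)\|_{E_{m+1}}\le10\cdot2^{-m}\qquad\text{for all }m.\tag{4.9}$$

The subspace $\bigcup_mE_m$ is dense. If $\tau=0$, then (4.9) forces $x^*=0$. If $\tau>0$, then $\xi=x^*/\tau$ satisfies $\xi(h)=\lim_mS_m'(x)(h)$ on this subspace. So $\xi$ is determined by $x$ alone.

Moreover $\|\xi\|\ge1/2$. If $x$ lies in only finitely many $B_n$, then $S_m'(x)=\xi$ for large $m$, and (4.7) applies. Otherwise, property 3, (4.7) and (4.9) give
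$$\|\xi\|\ge\tfrac12-\eta_{m+1}-10\cdot2^{-m}/\tau$$
for infinitely many $m$.

Thus $\partial_Ad((x,f(x)),\operatorname{epi}f)$ is contained either in $\{0\}$ or in a single ray $\mathbb R_+(\xi,-1)$ with $\|\xi\|\ge1/2$. By Theorem 2.1(i), Clarke's normal cone is contained in the same set, and (i) follows. □

## 5. An Application to the Density of the Space

The *bounding number* $\mathfrak b$ is the least cardinality of a family of maps $\mathbb N\to\mathbb N$ which no single map eventually dominates. It satisfies $\aleph_1\le\mathfrak b\le2^{\aleph_0}$. Its connection with diagonal properties is classical [5, 15], and the following proof carries that connection over to Asplund spaces.

**THEOREM 5.1.** *On an Asplund space of density less than $\mathfrak b$, equality (1.1) holds for every Lipschitz function at every point. There is an Asplund space of density $\mathfrak b$ on which, for every equivalent norm, (1.1) fails at some point for some concave Lipschitz function.*

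*Proof.* By Theorem 3.2 it suffices to examine (D). Let $A$ be dense in $X$, with cardinality less than $\mathfrak b$, and let $(e_{n,k}^*)$ be bounded with weak-star null rows. For $x\in A$, choose $h_x(n)$ such that $|e_{n,k}^*(x)|\le1/n$ for $k\ge h_x(n)$. Some $h$ eventually dominates every $h_x$. The bounded sequence $(e_{n,h(n)}^*)$ tends to zero on $A$, hence weak-star. So (D) holds.

For the example, take increasing maps $h_\alpha$, $\alpha<\mathfrak b$, with no common eventual bound and such that $h_\alpha(n)<h_\beta(n)$ eventually whenever $\alpha<\beta$ (see [5, Section 3]). Put
$$A_\alpha=\{(n,k):k\le h_\alpha(n)\}.$$
Let $X$ be the closed span in $\ell_\infty(\mathbb N^2)$ of $Y=c_0(\mathbb N^2)$ and the functions $1_{A_\alpha}$. Its density is at most $\mathfrak b$.

For $\alpha_1<\dots<\alpha_m$, the norm of $\sum_it_i1_{A_{\alpha_i}}$ in $X/Y$ is $\max_j|\sum_{i\ge j}t_i|$. This is also the norm of $\sum_it_i1_{[0,\alpha_i]}$ in $C[0,\mathfrak b]$. Hence $X/Y$ embeds in $C[0,\mathfrak b]$, which is Asplund because $[0,\mathfrak b]$ is scattered. Subspaces of Asplund spaces are Asplund, and so is a space with an Asplund subspace whose quotient is Asplund [12]. Therefore $X$ is Asplund.

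Let $e_{n,k}^*$ be evaluation at $(n,k)$. Each row is weak-star null, since $A_\alpha$ meets each row in a finite set. Suppose $(e_{n_j,k_j}^*)$ is weak-star null with $n_j\to\infty$. Passing to a subsequence, assume $n_j\ge j$. Evaluation at $1_{A_\alpha}$ gives
$$k_j>h_\alpha(n_j)\ge h_\alpha(j)$$
for large $j$. Then $j\mapsto k_j$ eventually dominates every $h_\alpha$, a contradiction. So $X$ fails (D), and by the first part its density is exactly $\mathfrak b$. □

The continuum hypothesis gives $\mathfrak b=\aleph_1$, while Martin's axiom with the negation of the continuum hypothesis gives $\mathfrak b>\aleph_1$ [5]. This has the following consequence.

**COROLLARY 5.2.** *If ZFC is consistent, then the statement that (1.1) holds for all Lipschitz functions on all Asplund spaces of density at most $\aleph_1$ is independent of ZFC.*
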